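# A Determinantal Law for Windows Containing a Serial Episode of Distinct, Independent Events

Claude

*Autonomous unpublished manuscript*

## Abstract

The frequency of an episode in an event sequence is usually measured by the number of sliding windows of size $w$ that contain it, and alarm thresholds for this number have rested on a normal approximation. We find its exact distribution for a serial episode with distinct symbols, when the symbols occur independently of each other and over time (the *product source*). The windows containing the episode then form a determinantal point process whose kernel is made of single-window probabilities. This gives exact p-values in polynomial time, even if the symbol probabilities vary with time. When they are constant, it gives the large deviation exponent explicitly.

For the *Bernoulli source*, which emits exactly one symbol at a time, we prove that the count is dominated in convex order by the determinantal one. This yields a threshold whose false alarm probability is guaranteed for every sequence length. Finally, we consider long episodes of distinct symbols with constant probabilities, where no symbol dominates the waiting time and $w$ is within a bounded number of standard deviations of the mean waiting time. There we prove that the exponent of our bound is asymptotically exact for the Bernoulli source, and we identify its universal limit.

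## 1 Introduction

A monitoring system raises an alarm when a pattern of events appears more often than a reference model can explain. Such a system may watch thousands of patterns, so the false alarm probability allowed to each is very small, and the threshold lies far in the tail of a distribution. The basic question is: *what is the probability that the reference model produces at least the observed number of windows containing the episode?*

In [9] Mannila, Toivonen and Verkamo defined the frequency of an episode through the number $\Omega^{\exists}(n,w)$ of windows, among $n$ consecutive windows of size $w$, in which it occurs. In [5] Gwadera, Atallah and Szpankowski computed the probability $P^{\exists}(w)$ that one window contains a serial episode, and proved that $\Omega^{\exists}(n,w)$ is asymptotically normal. In [1], which is our starting point, the same authors extended this to sets of episodes. Their threshold combines the normal law with an upper bound of about $2nwP^{\exists}(w)(1-P^{\exists}(w))$ on the variance. In [13] Tatti proved a normal law for a score based on minimal windows, and cautioned that reading it as a p-value is justified only asymptotically. In Section 3 we show that the threshold of [1] can err widely in both directions.

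Exact distributions and large deviations of pattern counts are normally obtained from a finite automaton, as in [11] for motifs and in [4] for subsequences with bounded gaps. For our problem the usual automaton records the most recent start of each prefix of the episode. For an episode of length $m$ there are $\binom wm$ ways to place these starts in a window. With $m=7$ and $w=180$, values used in [1], this exceeds $10^{12}$. To our knowledge, no method polynomial in $m$, $w$ and $n$ was known for the episodes treated here.

We consider a serial episode with distinct symbols and two memoryless reference models:

1. The *product source*, where each symbol occurs at each time independently of everything else. This models time-stamped data, in which events may be simultaneous.
2. The *Bernoulli source* of [1, 5], where each position holds exactly one symbol.

The main contribution of this paper is that, for the product source, single-window probabilities determine the whole distribution. With constant symbol probabilities the formula is

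$$\mathbf E\big[z^{\Omega^{\exists}(n,w)}\big]=\det\big(\mathrm{Id}+(z-1)K\big),\qquad K(i,j)=\begin{cases}P^{\exists}(w+j-i)&j\le i,\\ P^{\exists}(w+j-i)-1&j>i,\end{cases}$$

where $K$ is an $n\times n$ matrix (Theorem 1). From it we express the large deviation exponent through the zeros of one polynomial of degree $w$ (Theorem 2). The same determinant bounds the tail for the Bernoulli source, for every $n$ (Theorem 3). For long episodes, under condition (10) below, the exponent of this bound is asymptotically exact (Theorem 4). It is of order $1/\sigma$, where $\sigma$ is the standard deviation of the waiting time for the episode, and its rescaled limit does not depend on the symbol probabilities.

The matrix has a precedent. In [14] Warren, building on Karlin and McGregor [7], wrote the joint distribution function of coalescing Brownian motions as a determinant with $1$ subtracted above the diagonal. In [12] Śniady proved that formula for general skip-free walks. Greedy scans of an event sequence from different starting points also coalesce, and our formula (4), for a fixed set of windows, is Warren's formula for these scans. We prove it directly by a rank-one argument. What makes the counting problem solvable is that, for sliding windows, all these determinants are principal minors of a single matrix. The one-position inequality (9) is the observation of Dhaene and Denuit [3] that mutually exclusive risks are smallest in convex order.

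Section 2 contains the results and their proofs. Section 3 works out examples, and Section 4 states what remains open.

## 2 Main Results

Let $T=T[1]T[2]\ldots$ be an event sequence, where $T[t]\subseteq\mathcal A$ is the set of symbols occurring at time $t$. Throughout, $S=S[1]\ldots S[m]$ is a serial episode with *distinct* symbols. Let $\xi_k(t)$ be the indicator of $S[k]\in T[t]$, and let $p_k(t)=\mathbf E[\xi_k(t)]$.

In the product source all the $\xi_k(t)$ are independent. In the Bernoulli source different positions are independent and each $T[t]$ is a single symbol, so $\sum_k\xi_k(t)\le1$. A source is *stationary* if $p_k(t)=p_k\in(0,1)$. We then put $q_k=1-p_k$ and $P(S)=\prod_kp_k$.

Let $X(s,s')=1$ if the interval $[s,s']$ contains $S$, that is, if $\xi_k(t_k)=1$ for all $k$ for some $s\le t_1<\dots<t_m\le s'$. Otherwise let $X(s,s')=0$. Define

$$I_i=X(i,i+w-1),\qquad \Omega^{\exists}(n,w)=\sum_{i=1}^nI_i,\qquad P^{\exists}[s,s']=\mathbf E[X(s,s')].$$

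The greedy scan waits for $S[1]$, then for $S[2]$, and so on, and it inspects one variable $\xi_k(t)$ per position. Hence $P^{\exists}[s,s']$ is the same for both sources and is computed by a recurrence with $m+1$ states, as in [5]. In the stationary case $P^{\exists}(w)=P(W\le w)$, where the waiting time $W$ is a sum of independent geometric variables with means $1/p_k$.

Only the variables $\xi_k(t)$ matter. Therefore all results also hold for a set of episodes $B_1\times\dots\times B_m$ with pairwise disjoint $B_k\subseteq\mathcal A$, if $\xi_k(t)$ indicates that $T[t]$ meets $B_k$.

**Notation:** We write $\Omega$ for $\Omega^{\exists}(n,w)$ under the product source, and $\Omega_B$ for the same count under a Bernoulli source with the same $p_k(t)$. The indicator of a statement is $\mathbf 1\{\cdot\}$, and $K_J$ is the principal submatrix of $K$ on the index set $J$. In each subsection the derivation is the proof of the theorem that follows it.

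### 2.1 Analysis of the distribution of $\Omega^{\exists}(n,w)$

We begin with an identity for a fixed event sequence. Let $C(i,j)=X(i,j+w-1)-\mathbf 1\{i<j\}$. We claim that for every $J\subseteq\{1,\dots,n\}$

$$\det C_J=\prod_{i\in J}I_i. \tag{1}$$

Split $J$ into $J_1=\{i\in J:I_i=1\}$ and $J_0=J\setminus J_1$.

- Let $i\in J_1$. For $j>i$ the interval $[i,j+w-1]$ includes window $i$, so $C(i,j)=0$. For $j<i$ it lies inside window $j$, so $C(i,j)\ne0$ implies $I_j=1$.
- Let $i\in J_0$. For $j\le i$ the interval lies inside window $i$, so $C(i,j)=0$.

Thus the block $J_1\times J_0$ vanishes, the block $J_1\times J_1$ is lower triangular with unit diagonal, and the block $J_0\times J_0$ is strictly upper triangular. The determinant is $1$ if $J_0$ is empty and $0$ otherwise, which proves (1).

Next we isolate the effect of one position $t$. For $s\le t\le s'$ let $\mathrm{pre}(s)$ be the length of the longest prefix of $S$ contained in $[s,t-1]$. Let $\mathrm{suf}(s')$ be the length of the longest suffix of $S$ contained in $[t+1,s']$.

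The interval $[s,s']$ has an occurrence avoiding $t$ exactly when $\mathrm{pre}(s)+\mathrm{suf}(s')\ge m$. It has an occurrence with $t_k=t$ exactly when $\xi_k(t)=1$, $\mathrm{pre}(s)\ge k-1$ and $\mathrm{suf}(s')\ge m-k$. If no occurrence avoids $t$, the last two inequalities must be equalities. Hence, for all $s$ and $s'$,

$$X(s,s')=X_0(s,s')+\sum_{k=1}^m\xi_k(t)L_k(s)R_k(s'), \tag{2}$$

where $X_0$ does not depend on $T[t]$ and

$$L_k(s)=\mathbf 1\{s\le t,\ \mathrm{pre}(s)=k-1\},\qquad R_k(s')=\mathbf 1\{s'\ge t,\ \mathrm{suf}(s')=m-k\}.$$

Now take the product source and let $K=\mathbf E[C]$. The factor $L_k$ depends only on times before $t$, and $R_k$ only on times after $t$. So (2) gives

$$K=K_0+\sum_{k=1}^mp_k(t)\,\mathbf l_k\mathbf r_k^{\mathsf T}, \tag{3}$$

with nonnegative vectors $\mathbf l_k(i)=\mathbf E[L_k(i)]$ and $\mathbf r_k(j)=\mathbf E[R_k(j+w-1)]$. None of $K_0,\mathbf l_k,\mathbf r_k$ depends on the probabilities at time $t$.

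By (3), changing a single $p_k(t)$ adds to $K_J$ a multiple of a fixed matrix of rank at most one. Therefore $\det K_J$ is an affine function of each $p_k(t)$ separately. So is $\mathbf E\prod_{i\in J}I_i$, by independence. By (1) the two functions agree whenever all the $p_k(t)$ are $0$ or $1$. A function that is affine in each variable is determined by its values at the vertices of the cube, so they agree everywhere.

Finally, we expand $z^\Omega=\prod_i(1+(z-1)I_i)$ and use $\det(\mathrm{Id}+uK)=\sum_Ju^{|J|}\det K_J$. This proves our main theorem.

**Theorem 1** *Consider a serial episode with distinct symbols and a product source with arbitrary probabilities $p_k(t)\in[0,1]$. Let*

$$K(i,j)=P^{\exists}[i,j+w-1]-\mathbf 1\{i<j\},\qquad 1\le i,j\le n.$$

*Then for every $J\subseteq\{1,\dots,n\}$*

$$P(\text{every window in }J\text{ contains }S)=\det K_J, \tag{4}$$

*and $\mathbf E[z^\Omega]=\det(\mathrm{Id}+(z-1)K)$.*

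The matrix is built in $O(nm(n+w))$ arithmetic operations. Its characteristic polynomial, and with it the entire distribution of $\Omega$, takes $O(n^3)$ more. We note three further consequences.

- Setting $p_k(t)=1$ at chosen places plants occurrences of $S$. So the probability of detecting a given planted attack is also computed exactly.
- For a stationary product source $K$ is symmetric in $p_1,\dots,p_m$. So all $m!$ orderings of the episode have the same distribution of $\Omega$ and share one threshold.
- We have $\mathbf{Var}[\Omega]=\operatorname{tr}K-\operatorname{tr}K^2$. In the stationary case $\mathbf{Cov}[I_i,I_{i+d}]=P^{\exists}(w-d)\,(1-P^{\exists}(w+d))$ for $d\ge0$.

### 2.2 Computation of the large deviation exponent

Let the product source be stationary and let $w>m$. (For $w=m$ the count is binomial.) Fix $z>1$, and put $u=z-1$ and $Z=w+1-W$.

The matrix $\mathrm{Id}+uK$ is Toeplitz. Its $(i,j)$ entry is the coefficient of $y^{i-j}$ in

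$$a(y)=1+u\sum_{d\in\mathbb Z}\big(P^{\exists}(w+d)-\mathbf 1\{d>0\}\big)y^{-d},\qquad |y|>q_*=\max_kq_k.$$

We sum over $d$ for each value of $W$ and use $\mathbf E[y^{-W}]=\prod_kp_k/(y-q_k)$. This gives

$$a(y)=1+u\,\frac{\mathbf E[y^Z]-1}{y-1}=\frac{Q(y)}{\prod_k(y-q_k)},\qquad Q(y)=\frac{(y-z)\prod_k(y-q_k)+uP(S)\,y^{w+1}}{y-1}. \tag{5}$$

Here $Q$ is a polynomial of degree $w$ with leading coefficient $uP(S)$, and $Q(0)=z\prod_k(-q_k)$.

**The zeros of $Q$.** Write $a(y)=z(\psi(y)-1)/(y-1)$, where $\psi(y)=(y+u\mathbf E[y^Z])/z$. The Laurent coefficients of $\psi$ are nonnegative and sum to one, and those of $y$ and $y^2$ are positive. On $(q_*,\infty)$ the function $\psi$ is strictly convex in $\log y$ and tends to infinity at both ends. So $\psi-1$ has two zeros there, counted with multiplicity: the point $1$ and a point $r$. Thus $r$ is the only zero of $a$ on $(q_*,\infty)$, and it is simple.

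If $y$ is not a positive real and $|y|$ lies between $1$ and $r$, ends included, then $|\psi(y)|<\psi(|y|)\le1$. So $r$ is the only zero of $a$ in that closed annulus.

Suppose $r\ne1$, and take a circle about the origin with radius strictly between $1$ and $r$. On it $|\psi|<1$, so $\psi-1$ has winding number $0$. Hence $a$ has winding number $0$ if $r<1$, and $-1$ if $r>1$. In both cases (5) and the argument principle show that $Q$ has exactly $m$ zeros in $|y|\le r$.

This number is locally constant in $z$, because $r$ is a simple zero and the only zero on its circle. The case $r=1$ requires $1+u\mathbf E[Z]=0$, which holds for at most one $z$, so the count is $m$ in that case too. We can therefore order the zeros so that

$$|y_1|\le\dots\le|y_m|=r<|y_{m+1}|\le\dots\le|y_w|.$$

Using the value of $Q(0)$, we obtain

$$a(y)=\rho(z)\prod_{k=1}^m\frac{1-y_k/y}{1-q_k/y}\prod_{k=m+1}^w\Big(1-\frac y{y_k}\Big),\qquad \rho(z)=z\prod_{k=1}^m\frac{q_k}{y_k}. \tag{6}$$

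**The growth rate.** We use the strong Szegő theorem [2, Chapter 5]. It states that if $f$ is analytic and nonzero near the unit circle and has winding number $0$, then its $n\times n$ Toeplitz determinant divided by $G^n$ has a finite nonzero limit. Here $\log G$ is the constant Laurent coefficient of $\log f$.

Apply it to $f(y)=a(r'y)$ with $r<r'<|y_{m+1}|$. The rescaling conjugates the Toeplitz matrix by a diagonal matrix and leaves its determinant unchanged. By (6) we have $G=\rho(z)$. So $\mathbf E[z^\Omega]/\rho(z)^n$ has a nonzero limit. Since $\mathbf E[z^\Omega]>0$ for all $n$, both $\rho(z)$ and the limit are positive.

Increasing functions of independent variables are nonnegatively correlated (Harris [6]). Hence $\mathbf E[z^\Omega]$ is supermultiplicative in $n$, and so $\mathbf E[z^\Omega]\le\rho(z)^n$ for every $n$.

**Two bounds on $\rho$.** Each row of $K$ satisfies $\sum_jK(i,j)^2\le\sum_j|K(i,j)|\le\mathbf E|Z|$. So each row of $\mathrm{Id}+uK$ has squared length at most $1+2uP^{\exists}(w)+u^2\mathbf E|Z|$. The inequalities of Jensen and Hadamard give

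$$P^{\exists}(w)\log z\le\log\rho(z)\le uP^{\exists}(w)+\tfrac12u^2\,\mathbf E|Z|. \tag{7}$$

Any $b$ consecutive windows share an interval of length $w-b+1$. By Harris's inequality, $P(\Omega=n)\ge P^{\exists}(w-b+1)^{\lceil n/b\rceil}$. So for $1\le b\le w-m+1$

$$\log z+\tfrac1b\log P^{\exists}(w-b+1)\le\log\rho(z)\le\log z. \tag{8}$$

The function $\Lambda(\theta)=\log\rho(e^\theta)$ is convex for $\theta>0$. It is analytic there, because a circle separates $y_1,\dots,y_m$ from the other zeros. By (7) and (8) its derivative runs from $P^{\exists}(w)$ to $1$, so it is strictly convex.

A theorem of Plachky and Steinebach [10] states that if $n^{-1}\log\mathbf E[e^{\theta\Omega}]$ converges for $\theta>0$ to a differentiable, strictly convex function $\Lambda$, then $n^{-1}\log P(\Omega\ge n\Lambda'(\theta))\to\Lambda(\theta)-\theta\Lambda'(\theta)$. Together with Markov's inequality, this proves the following.

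**Theorem 2** *Consider a serial episode with distinct symbols, a stationary product source, and $w>m$. For $z>1$ let $\rho(z)=z\prod_{k=1}^m q_k/y_k$, where $y_1,\dots,y_m$ are the $m$ zeros of smallest modulus of the polynomial $Q$ in (5). Then $\mathbf E[z^\Omega]\le\rho(z)^n$ for every $n$, and the ratio of the two sides has a positive limit. For $P^{\exists}(w)<\tau<1$ let*

$$D(\tau)=\sup_{z>1}\big(\tau\log z-\log\rho(z)\big).$$

*Then $P(\Omega\ge\tau n)\le e^{-nD(\tau)}$ for every $n$, and $\lim_{n\to\infty}n^{-1}\log P(\Omega\ge\tau n)=-D(\tau)$.*

For very large $n$ the exact generating function can be evaluated without an $n\times n$ matrix. Let $d=w-m$. By (5), $y^da(1/y)$ is a power series with constant term $uP(S)$. Let $h_l$ be the coefficients of its reciprocal, with $h_l=0$ for $l<0$. Equating the two Jacobi–Trudi determinants of the rectangular shape $(d^n)$ [8, I.(3.4)–(3.5)] gives

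$$\mathbf E[z^\Omega]=(-1)^{nd}\,(uP(S))^{n+d}\,\det\big[h_{n+j-i}\big]_{i,j=1}^{d}.$$

The $h_l$ obey a linear recurrence of order $w$, so for a given $z$ this takes $O(w^3\log n)$ arithmetic operations.

### 2.3 A threshold for the Bernoulli source

We now compare the two sources, allowing the probabilities to vary with time. Fix the contents of all positions except $t$. By (2) the count equals

$$c_0+\sum_kc_k\xi_k(t),\qquad\text{with } c_k\ge0 \text{ and } \sum_{k\ge1}c_k\le w.$$

**Convex order.** For every convex $\varphi$,

$$\varphi\Big(c_0+\sum_kc_k\xi_k(t)\Big)\ge\varphi(c_0)+\sum_k\xi_k(t)\big(\varphi(c_0+c_k)-\varphi(c_0)\big), \tag{9}$$

with equality when at most one $\xi_k(t)$ equals $1$. The expectation of the right side depends only on the $p_k(t)$. So replacing the Bernoulli law at position $t$ by the product law cannot decrease the expected value of $\varphi$. Replacing the positions one at a time gives $\mathbf E[\varphi(\Omega_B)]\le\mathbf E[\varphi(\Omega)]$.

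**A bound in the other direction.** For $z>1$ put

$$\eta=(z^w-1)\max_{k,t}p_k(t),\qquad \gamma=\frac{\log(1+\eta)}{\eta}\ge1-\frac\eta2,$$

with $\gamma=1$ if $\eta=0$. The numbers $x_k=p_k(t)(z^{c_k}-1)$ are nonnegative and have sum at most $\eta$. By concavity of the logarithm,

$$\prod_k(1+\gamma x_k)\le e^{\gamma\sum_kx_k}\le1+\sum_kx_k.$$

After multiplication by $z^{c_0}$, the right side is the conditional generating function of the count under the Bernoulli law at $t$. The left side is the same quantity under the product law with probabilities $\gamma p_k(t)$. Again we may replace the positions one at a time.

**The variance.** Let $\bar p=\max_t\sum_kp_k(t)$. We show that $\mathbf{Var}[\Omega_B]\ge(1-\bar p)\mathbf{Var}[\Omega]$ by induction on the number of random positions, the others being frozen at arbitrary values. With no random positions both variances vanish.

Pick a random position $t$ and condition on $\xi=(\xi_k(t))_k$. The count is affine in each position, so its conditional mean $\bar c_0+\sum_k\bar c_k\xi_k$ is the same for both sources. Write $p_k$ for $p_k(t)$. By the Cauchy–Schwarz inequality, the variance of this mean under the Bernoulli law is

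$$\sum_kp_k\bar c_k^2-\Big(\sum_kp_k\bar c_k\Big)^2\ge(1-\bar p)\sum_kp_k\bar c_k^2.$$

This is at least $1-\bar p$ times its variance under the product law.

By induction, the conditional variance of $\Omega_B$ is at least $(1-\bar p)V(\xi)$, where $V(\xi)$ is the conditional variance of $\Omega$. Frozen positions are allowed in Theorem 1, so $V(\xi)=\operatorname{tr}K-\operatorname{tr}K^2$ with $K=K_0+\sum_k\xi_k\mathbf l_k\mathbf r_k^{\mathsf T}$. Since $\xi_k^2=\xi_k$,

$$V(\xi)=(\text{an affine function of }\xi)-\sum_{k\ne k'}\xi_k\xi_{k'}(\mathbf r_k^{\mathsf T}\mathbf l_{k'})(\mathbf r_{k'}^{\mathsf T}\mathbf l_k).$$

The last sum is nonnegative, and it vanishes under the Bernoulli law. So the mean of $V(\xi)$ under the Bernoulli law is at least its mean under the product law. The law of total variance completes the induction.

**Theorem 3** *Consider a serial episode with distinct symbols and a Bernoulli source, not necessarily stationary. Let $K$ be the matrix of Theorem 1, and let $K^{(\gamma)}$ be the same matrix for the probabilities $\gamma p_k(t)$. Then $\mathbf E[\varphi(\Omega_B)]\le\mathbf E[\varphi(\Omega)]$ for every convex $\varphi$. Moreover, for $z>1$ and with $\gamma$ and $\bar p$ as above,*

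$$\det\big(\mathrm{Id}+(z-1)K^{(\gamma)}\big)\le\mathbf E[z^{\Omega_B}]\le\det\big(\mathrm{Id}+(z-1)K\big),$$

$$(1-\bar p)\,\mathbf{Var}[\Omega]\le\mathbf{Var}[\Omega_B]\le\mathbf{Var}[\Omega].$$

Taking $\varphi(y)=(y-c)^+$ gives the bound

$$P(\Omega_B\ge j)\le\min_{c=0,\dots,j-1}\frac{\mathbf E[(\Omega-c)^+]}{j-c},$$

which Theorem 1 computes in polynomial time. For a stationary source with $w>m$ and a false alarm level $\beta$, define the threshold

$$\tau_u(w)=\inf_{z>1}\frac{\log\rho(z)+n^{-1}\log(1/\beta)}{\log z}.$$

By Theorems 2 and 3, $P\big(\Omega^{\exists}(n,w)/n>\tau_u(w)\big)\le\beta$ holds under both sources and for every $n$.

### 2.4 The case of long episodes

We now show that for long episodes this threshold has the correct exponent under the Bernoulli source as well. Let

$$\mu=\mathbf E[W]=\sum_k\frac1{p_k},\qquad \sigma^2=\mathbf{Var}[W]=\sum_k\frac{q_k}{p_k^2}.$$

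Consider a sequence of episodes, stationary sources and window sizes such that

$$\sigma\min_kp_k\to\infty,\qquad \frac{w-\mu}{\sigma}\to x\in\mathbb R. \tag{10}$$

The first condition says that no single symbol dominates the fluctuations of $W$. Since $\sigma^2\le m/\min_kp_k^2$, it forces $m\to\infty$, so the alphabet grows too. Since $\mu-m\ge\sigma^2\min_kp_k$, we also have $\sigma=o(\mu)$, $w\sim\mu$, and eventually $w>m$. Unless stated otherwise, limits below are taken along this sequence.

**The limit of $\rho$.** The cumulant generating function of a geometric variable with mean $1/p$ has second derivative

$$\frac{qe^\theta}{(1-qe^\theta)^2}=\frac q{p^2}\big(1+O(|\theta|/p)\big)$$

for complex $|\theta|\le p/4$, where $q=1-p$. By (10), therefore, $\mathbf E[e^{sZ/\sigma}]\to e^{xs+s^2/2}$ locally uniformly in $s\in\mathbb C$. In particular $Z/\sigma$ is asymptotically normal, and $P^{\exists}(w)\to\Phi(x)$, where $\Phi$ is the standard normal distribution function.

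Fix $\vartheta>0$ and take $z=e^{\vartheta/\sigma}$. By (5), locally uniformly in $s$,

$$a(e^{s/\sigma})\to A_\vartheta(s)=1+\vartheta\,\frac{e^{xs+s^2/2}-1}{s}.$$

On the real line the last fraction is the slope of a chord of a strictly convex function, and it increases from $-\infty$ to $\infty$. So $A_\vartheta$ has one real zero $s_\vartheta$, at which it changes sign. It follows that $\sigma\log r\to s_\vartheta$.

By (6), the mean of $\log|a|$ over the circle $|y|=r$ is $\log\rho(z)$, the singularity at $y=r$ being integrable. The mean of $a-1$ over that circle is $uP^{\exists}(w)$. With $H(\zeta)=\log|\zeta|-\operatorname{Re}\zeta+1$ we get

$$\sigma\log\rho(z)=\sigma uP^{\exists}(w)+\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}H\big(a(re^{\mathrm iv/\sigma})\big)\,dv.$$

On the circle we have $|\mathbf E[y^Z]|\le\mathbf E[r^Z]=O(1)$ and $|y-1|\ge2\sqrt r\,|v|/(\pi\sigma)$. So $a-1=O(1/|v|)$, and the integrand is $O(v^{-2})$ for large $|v|$, uniformly along the sequence.

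On a bounded range of $v$ the integrals converge. Indeed, by Hurwitz's theorem we can factor out the finitely many zeros near the segment, and these zeros converge. The remaining factor converges uniformly and stays away from zero, and $\int\log|\mathrm iv-\zeta|\,dv$ over a bounded range is continuous in $\zeta$. Hence

$$\sigma\log\rho(e^{\vartheta/\sigma})\to\Lambda_x(\vartheta):=\vartheta\Phi(x)+\frac1{2\pi}\int_{-\infty}^{\infty}H\big(A_\vartheta(s_\vartheta+\mathrm iv)\big)\,dv. \tag{11}$$

Let $\Phi(x)<\tau<1$ and let $\tau'\to\tau$ along the sequence. The functions $\vartheta\mapsto\tau'\vartheta-\sigma\log\rho(e^{\vartheta/\sigma})$ are 1-Lipschitz and tend to $0$ as $\vartheta\to0$. By (8) with $b=\lceil\sigma\rceil$, they are at most $-(1-\tau')\vartheta+O(1)$. So their suprema may be taken over a fixed bounded interval, on which the convergence is uniform. Thus

$$\sigma D(\tau')\to D_x(\tau):=\sup_{\vartheta>0}\big(\tau\vartheta-\Lambda_x(\vartheta)\big)<\infty. \tag{12}$$

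By (7), $\Lambda_x(\vartheta)\le\vartheta\Phi(x)+\frac12\vartheta^2(1+|x|)$, so $D_x(\tau)>0$.

**A product source built from the Bernoulli source.** Theorems 2 and 3 give $P(\Omega_B\ge\tau n)\le e^{-nD(\tau)}$. It remains to prove a matching lower bound.

For a Bernoulli source $\sum_kp_k\le1$. The Cauchy–Schwarz inequality gives $\mu\ge m^2$ and, for $m\ge2$, $\sigma^2\ge\mu^2/m-\mu\ge\mu^2/(2m)$. Therefore $\sigma\ge m^{3/2}/\sqrt2$ and $\sigma^3/\mu^2\ge\sqrt{m/8}$. With $\varepsilon=m^{-1/10}$ we have

$$m=o(\sigma),\qquad \mu=o(\sigma^2),\qquad \varepsilon^2\sigma\to\infty,\qquad \varepsilon^4\sigma^3/w^2\to\infty. \tag{13}$$

Put $b=\lceil\varepsilon\sigma\rceil$ and $w'=w-3b$. Attach the symbols $T[1],T[2],\ldots$ to the successive points of an independent Poisson process of rate one. Let $T'[t]$ be the set of symbols attached to points in $(t-1,t]$. Then $T'$ is a product source with $p_k'=1-e^{-p_k}$.

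Since $0<1/p'_k-1/p_k<1$, its waiting time has mean $\mu+O(m)$ and variance $\sigma^2+O(\mu)$. By (13), the source $T'$ with window size $w'$ satisfies (10) with the same $x$, and its standard deviation is asymptotic to $\sigma$.

Given $n$, let $M=\lfloor n/((1+\varepsilon)b)\rfloor$. Let $\Omega'$ count the windows of $T'$ of size $w'$, among the first $Mb$, that contain $S$. By Theorem 2 and (12),

$$\lim_{n\to\infty}\frac\sigma n\log P\big(\Omega'\ge(\tau+5\varepsilon)Mb\big)\ \to\ -D_x(\tau). \tag{14}$$

**Transferring the windows.** Divide these windows into blocks $l=0,\dots,M-1$ of $b$ consecutive windows. The windows of block $l$ lie in the time interval $(lb,(l+1)b+w']$. Call a block $l\ge1$ *regular* if

- the interval $((l-1)b,\,lb]$ has at least $(1-\varepsilon)b$ Poisson points, and
- the interval $((l-1)b,\,(l+1)b+w']$, of length $w-b$, has at most $w$ points.

Suppose block $l$ is regular and one of its windows contains $S$. Every window of $T$ of size $w$ that starts at a point of $((l-1)b,lb]$ includes all points of $(lb,(l+1)b+w']$, and so it contains $S$. This gives at least $(1-\varepsilon)b$ windows of $T$, and different blocks give different windows.

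Now suppose that the event in (14) holds, that at most $\varepsilon M$ of the blocks $l\ge1$ are irregular, and that $(0,Mb]$ has at most $n$ points. Then

$$\Omega_B\ge(1-\varepsilon)\,b\,\big((\tau+4\varepsilon)M-1\big)\ge\tau n$$

for $\varepsilon<1/4$ and large $n$, because $\frac{1-\varepsilon}{1+\varepsilon}(\tau+4\varepsilon)>\tau$.

**The exceptional events.** A Poisson variable of mean $\lambda$ is at most $\lambda-h$ with probability at most $e^{-h^2/(2\lambda)}$. It is at least $\lambda+h$ with probability at most $e^{-h^2/(2(\lambda+h))}$. So $(0,Mb]$ has more than $n$ points with probability at most $e^{-\varepsilon^2n/8}$. Since eventually $\sigma\le w$, a given block is irregular with probability at most

$$e^{-\varepsilon^2b/2}+e^{-b^2/(2w)}\le\delta:=2e^{-\varepsilon^3\sigma^2/(2w)},$$

and $\delta\to0$ by (13).

Let $g=\lceil w/b\rceil$. Blocks in one residue class modulo $g$ depend on disjoint time intervals, so they are irregular independently. If more than $\varepsilon M$ blocks are irregular, then some class has at least $\varepsilon M/g$ irregular blocks. This has probability at most $g\,2^{\lceil M/g\rceil}\delta^{\varepsilon M/g}$. Using $w\le bg\le2w$, we get

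$$\limsup_{n\to\infty}\frac\sigma n\log\Big(g\,2^{\lceil M/g\rceil}\delta^{\varepsilon M/g}\Big)\le2-\frac{\varepsilon^4\sigma^3}{8w^2}.$$

By (13), on the scale $n/\sigma$ the exponents of both exceptional events tend to $-\infty$. Far enough along the sequence they are therefore negligible, as $n\to\infty$, against the event in (14). This proves the lower bound.

**Theorem 4** *Consider a sequence of serial episodes with distinct symbols, stationary Bernoulli sources and window sizes satisfying (10). Let $\Phi(x)<\tau<1$. Then the three quantities*

$$\sigma D(\tau)\ \le\ \liminf_{n\to\infty}\Big(-\frac\sigma n\log P(\Omega_B\ge\tau n)\Big)\ \le\ \limsup_{n\to\infty}\Big(-\frac\sigma n\log P(\Omega_B\ge\tau n)\Big)$$

*all converge along the sequence to the number $D_x(\tau)\in(0,\infty)$ defined by (11) and (12). This limit depends only on $x$ and $\tau$.*

## 3 Examples

The following cases can be checked by hand. We report no experiments on real data.

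### 3.1 Comparison with direct enumeration

Let $S=ab$, $p_1=p_2=\frac12$ and $n=w=3$. The values $P^{\exists}(1),\dots,P^{\exists}(5)$ are $0,\frac14,\frac12,\frac{11}{16},\frac{13}{16}$, so

$$K=\begin{pmatrix}1/2&-5/16&-3/16\\ 1/4&1/2&-5/16\\ 0&1/4&1/2\end{pmatrix},\qquad \det(\mathrm{Id}+uK)=1+\tfrac32u+\tfrac{29}{32}u^2+\tfrac{49}{256}u^3.$$

Direct enumeration confirms that $P(I_1=I_2=1)=21/64$ and $P(\Omega=3)=49/256$. Table 1 compares the resulting distribution with that of the Bernoulli source on $\{a,b\}$, obtained from the 32 strings of length five. The means agree and the Bernoulli count is more concentrated, as Theorem 3 requires.

| $j$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $256\,P(\Omega=j)$ | 55 | 67 | 85 | 49 |
| $256\,P(\Omega_B=j)$ | 48 | 64 | 112 | 32 |

Table 1: Distribution of the count for $S=ab$ and $n=w=3$

To check Theorem 2, take $m=1$ and $w=2$. Then $Q(y)=upy^2+(1+up)y-zq$. Substituting $y=zq/\rho$ gives $\rho^2-(q+pz)\rho-upqz=0$. This is the characteristic equation of the transfer matrix $\begin{pmatrix}q&pz\\ qz&pz\end{pmatrix}$, whose state is the last value of $\xi_1(t)$.

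### 3.2 Comparison with the normal threshold

For rare episodes the threshold of [1] can be too low. Take the uniform Bernoulli source on 35 symbols, with $m=w=7$, $n=10^7$ and $\beta=10^{-6}$. The mean count is $\lambda=n\,35^{-7}\approx1.55\cdot10^{-4}$. The normal threshold on the count is below $\lambda+5\sqrt{13\lambda}<0.23$, so a single occurrence raises an alarm. This has probability at least $\lambda-\lambda^2/2$, which is more than 150 times the nominal level. Theorem 3 certifies that requiring two occurrences is safe, since $P(\Omega_B\ge2)\le\mathbf E[(\Omega-1)^+]\le\lambda^2/2<1.3\cdot10^{-8}$.

For long episodes the same threshold is too high. As $n\to\infty$, it assigns to a frequency $\tau$ the exponent

$$\frac{(\tau-P^{\exists}(w))^2}{2(2w-1)P^{\exists}(w)(1-P^{\exists}(w))},$$

which is of order $1/w$ under (10). By Theorem 4 the true exponent is of order $1/\sigma$. For equally likely symbols $w/\sigma\sim\sqrt m$. So, as $\beta\to0$, the threshold of Section 2.3 certifies a given frequency from a sequence shorter by a factor of order $\sqrt m$.

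## 4 Conclusions

For a serial episode with distinct symbols and a product source, the windows containing the episode form a determinantal point process. The exact distribution of $\Omega^{\exists}(n,w)$ thus follows from single-window probabilities in polynomial time. For the Bernoulli source the same determinant gives a threshold valid at every sequence length, and its exponent is asymptotically exact under (10).

For the Bernoulli source we have bounds and asymptotics but not the exact distribution, and we do not know whether that can be computed in polynomial time. Repeated symbols, parallel episodes, general sets of episodes and Markov sources are not covered. Identity (1) holds for every set of episodes, since it uses only that an interval containing an occurrence passes it on to larger intervals. The step that needs a replacement in those cases is the rank-one property (3).
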